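# A SHORT SCALAR PROOF OF A CRITERION FOR ESSENTIAL SOLUTIONS IN VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fan, Cheng and Wang studied parametric vector optimization problems with a continuous objective and a continuous open constraint mapping. They showed that, under a local inf-compactness condition, a solution is essential if no other feasible point has the same objective value. A short self-contained proof of this theorem is given in its full generality. The nearby solutions are obtained by minimizing one explicit real function, so that no existence theorem for efficient points, no Zorn's lemma and no extraction of subsequences is needed. Without the uniqueness assumption, the same proof yields an essential solution set.

**Key words:** *essential solution, essential solution set, vector optimization, scalarization, parametric optimization*

**Mathematics Subject Classification:** *90C31, 90C29*

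---

## 1 Introduction

A solution of an optimization problem is essential when every sufficiently small perturbation of the problem still has a solution close to it.

The notion goes back to the work of Fort [6] on fixed points in 1950. Yu [16] studied it for weakly efficient solutions, and Xiang and Zhou [15] for efficient solutions of unconstrained problems with a compact decision space and values in $R^m$. In 2013, Fan, Cheng and Wang [5] allowed perturbed constraints, a noncompact decision space and values in a Banach space. Their main result [5, Theorem 3.4] assumes a continuous objective, a continuous open constraint mapping and local inf-compactness. It states that a solution is essential if it is the only feasible point with its objective value.

This result belongs to the theory of semicontinuity of solution mappings developed in [13, 14]. Among more recent papers, [7] treats limits of maximal elements and [10] treats weak solutions in Euclidean spaces. The only earlier proof of the full theorem known to us is that of [5]. After two lemmas on the feasible mapping, it takes a sequence of perturbed problems and solves an auxiliary vector problem for each. It then transfers these solutions to the perturbed problems and identifies the limit of a subsequence. The auxiliary problems are solved by quoting an existence theorem for efficient points from [12]. For general ordered spaces, this theorem is usually proved by Zorn's lemma [3, 4]. In the metric case one could instead quote Levin's utility theorem [8], which can be derived from Nachbin's order version of Urysohn's lemma (see [9]).

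In this paper, we prove the theorem from two elementary facts about a nonempty compact metric space: a continuous real function attains its minimum there, and the space has a dense sequence. For a perturbed objective $f(\cdot,\mu)$ and the ordering cone $C$, the required solution is any minimizer of

$$z\mapsto\sum_{k\ge1}2^{-k}\,d\big(f(a_k,\mu),\,f(z,\mu)+C\big)$$

on a suitable level set, where $\{a_k\}$ is dense in that set.

The individual devices have a history. The level sets are those of [5], and we keep them near the given solution by the principle behind Berge's criterion for upper semicontinuity [2]. Minimizing a strictly increasing function over a level set is classical in $R^m$ [1]. Summing countably many increasing functions is standard in utility theory [8, 9, 11], and the distance to the ordering cone is a familiar scalarization [17]. Our contribution is to combine them into a direct proof that quotes none of these results.

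Section 2 fixes the notation. Section 3 contains the proof, a comparison with [5] and two examples. Section 4 applies the argument to essential solution sets.

## 2 Preliminaries

We work in the setting of [5]. Thus $X$ and $\Lambda$ are metric spaces, $Y$ and $Z$ are Banach spaces, and $C\subset Z$ is a closed convex pointed cone with nonempty interior. We write $v\preceq_C w$ when $w-v\in C$. Open balls are denoted by $B_X(x,r)$ and $B_Y(y,r)$, and $d(v,A)$ is the distance from a point to a set.

The family $\Phi$ of nonempty closed subsets of $Y$ carries the Hausdorff distance

$$h(K,M)=\max\Big\{\sup_{y\in K}d(y,M),\ \sup_{y\in M}d(y,K)\Big\}\in[0,\infty].$$

Every product space carries the maximum of the distances of its factors. On $\Lambda\times\Phi$ this distance is called $\rho$.

Given $f:X\times\Lambda\to Z$ and $g:X\to Y$, each pair $(\mu,M)\in\Lambda\times\Phi$ defines the problem

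$$(VP)\qquad \min_{\preceq_C} f(x,\mu)\quad s.t.\quad x\in F(M):=g^{-1}(M).$$

Its level sets are

$$L(x,\mu,M)=\{z\in F(M): f(z,\mu)\preceq_C f(x,\mu)\},\qquad x\in X.$$

A point $x\in F(M)$ is a *solution* if $f(z,\mu)=f(x,\mu)$ for every $z\in L(x,\mu,M)$. The set of solutions is $S(\mu,M)$.

**Definition 2.1.** A nonempty closed set $E\subset S(\lambda,K)$ is an *essential solution set* of $(\lambda,K)$ if each open set $U\supset E$ meets $S(\mu,M)$ for all $(\mu,M)$ in some neighborhood of $(\lambda,K)$. A point $\bar x$ is an *essential solution* if $\{\bar x\}$ is such a set.

**Remark 2.2.** We use the following facts about a nonempty compact set $A$ in a metric space.

1) A continuous real function on $A$ attains its minimum. Applied to $\min\{1,d(\cdot,G)\}$, this shows that $A$ has positive distance from any closed set $G$ disjoint from it. (The empty set has distance $+\infty$ from $G$.)

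2) $A$ has a dense sequence, formed by the centers of finite covers by balls of radii $1,\frac12,\frac13,\dots$

## 3 Main Results

Following [5], the problem $(\lambda,K)$ satisfies the *local inf-compactness condition* at $\bar x$ if there are $\alpha>0$ and a compact set $D\subset X$ such that

$$L(x,\mu,M)\subset D\quad\text{whenever } x\in B_X(\bar x,\alpha)\text{ and }\rho((\mu,M),(\lambda,K))<\alpha. \tag{3.1}$$

**Theorem 3.1** ([5, Theorem 3.4]). *Let $(\lambda,K)\in\Lambda\times\Phi$ and $\bar x\in S(\lambda,K)$. Assume that*

(i) *$g$ is continuous and maps open sets to open sets;*

(ii) *$f$ is continuous;*

(iii) *the local inf-compactness condition holds at $\bar x$, and $\bar x$ is the only $x\in F(K)$ with $f(x,\lambda)=f(\bar x,\lambda)$.*

*Then the solution $\bar x$ is essential.*

*Proof.* Let $U$ be an open neighborhood of $\bar x$. Since $\bar x$ is a solution, (iii) gives $L(\bar x,\lambda,K)=\{\bar x\}$, and so

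$$L(\bar x,\lambda,K)\subset U. \tag{3.2}$$

*Step 1. Every nearby problem has a nonempty compact level set inside $U$.* The set

$$G=\{(z,x,\mu,M): g(z)\in M,\ f(x,\mu)-f(z,\mu)\in C\}$$

is closed, because $f$ and $g$ are continuous, $C$ and each $M$ are closed, and $d(y,M)\le\|y-y'\|+h(M',M)$ for $y'\in M'$. By (3.2), $G$ misses the compact set $(D\setminus U)\times\{(\bar x,\lambda,K)\}$. Choose $\delta\in(0,\alpha]$ not exceeding the distance between these two sets. As $g$ is open, there is $\eta\in(0,\delta]$ with

$$B_Y(g(\bar x),\eta)\subset g(B_X(\bar x,\delta)).$$

Fix $(\mu,M)$ with $\rho((\mu,M),(\lambda,K))<\eta$. Since $g(\bar x)\in K$, the set $M$ meets $B_Y(g(\bar x),\eta)$. Hence there is $x\in F(M)\cap B_X(\bar x,\delta)$. The closed set $L:=L(x,\mu,M)$ contains $x$, lies in $D$ by (3.1), and misses $D\setminus U$ by the choice of $\delta$. Thus $L$ is a nonempty compact subset of $U$.

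*Step 2. The set $L$ contains a solution of $(\mu,M)$.* Take a dense sequence $\{a_k\}$ in $L$, and for $z,a\in L$ put

$$q(z,a)=d\big(f(a,\mu),\,f(z,\mu)+C\big),\qquad u(z)=\sum_{k\ge1}2^{-k}q(z,a_k).$$

The function $q(z,a)=d(f(a,\mu)-f(z,\mu),C)$ is continuous, hence bounded, on $L\times L$. So $u$ is continuous and has a minimizer $\hat x\in L$.

Let $z\in F(M)$ satisfy $f(z,\mu)\preceq_C f(\hat x,\mu)$. Then $z\in L$ by transitivity, and $f(z,\mu)+C\supset f(\hat x,\mu)+C$ gives

$$q(z,a)\le q(\hat x,a),\qquad\forall a\in L.$$

Since $u(z)\ge u(\hat x)$, equality holds at every $a_k$, and by continuity at every $a\in L$. Taking $a=z$, we get $q(\hat x,z)=q(z,z)=0$. As $C$ is closed, this means $f(\hat x,\mu)\preceq_C f(z,\mu)$. As $C$ is pointed, $f(z,\mu)=f(\hat x,\mu)$. Therefore $\hat x\in S(\mu,M)\cap U$. □

**Remark 3.2.** 1) The distance $\delta$ replaces the sequence of perturbed problems in [5], the convergent subsequence of their solutions and the identification of its limit. What is needed from [5, Lemmas 3.1 and 3.3] is proved within Step 1.

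2) The minimization of $u$ replaces the auxiliary vector problem, the quoted existence theorem and the separate transfer of solutions. It uses neither a maximality principle nor a separation theorem.

3) The proof does not use the completeness of $Y$ and $Z$, or the assumption $\operatorname{int}C\ne\emptyset$.

Theorem 3.1 contains the existence of minimal points of compact sets as a special case, as the first example shows. A proof that quotes this existence result therefore leaves part of the theorem to the reference.

**Example 3.3.** Let $A$ be a nonempty compact subset of $Z\neq\{0\}$. A large multiple $e$ of an interior point of $C$ satisfies $e\pm A\subset\operatorname{int}C\subset C\setminus\{0\}$. Take $\Lambda=[0,1]$, $Y=K=\{0\}$, $g=0$ and

$$X=\{(t,ta):0\le t\le1,\ a\in A\}\subset R\times Z,\qquad f((t,v),\mu)=v+|t-\mu|e.$$

For $t\ne\mu$ and $a\in A$,

$$f((t,ta),\mu)-f((\mu,\mu a),\mu)=|t-\mu|(e\pm a)\in C\setminus\{0\}. \tag{3.3}$$

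Hence $\bar x=(0,0)$ is a solution of $(0,K)$, and (i)–(iii) hold with $D=X$. By Theorem 3.1, the problem $(\mu,K)$ has a solution for small $\mu>0$. By (3.3), this solution has the form $(\mu,\mu a)$. Comparing it with the points $(\mu,\mu a')$, $a'\in A$, shows that $a$ is a minimal point of $A$.

In (3.1), as in the proof in [5], one compact set $D$ serves all nearby level sets. The second example shows that compactness of each level set separately would not suffice.

**Example 3.4.** Take $X=\Lambda=Y=Z=K=R$, $C=[0,\infty)$, $g(x)=x$ and

$$f(x,\mu)=x^2(1-\mu x)(2-\mu x).$$

Each $f(\cdot,\mu)$ is coercive, so every level set is compact. The only solution of $(0,K)$ is $0$. For $\mu>0$, the function $f(\cdot,\mu)$ is negative exactly on $(1/\mu,2/\mu)$, so all solutions of $(\mu,K)$ lie in that interval. Thus $0$ is not essential.

## 4 Applications

The uniqueness assumption in (iii) served only to obtain (3.2). Omitting it gives a statement about solution sets.

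**Corollary 4.1.** *Let $\bar x\in S(\lambda,K)$. Assume (i), (ii) and the local inf-compactness condition at $\bar x$. Then*

$$E=\{x\in F(K):f(x,\lambda)=f(\bar x,\lambda)\}$$

*is an essential solution set of $(\lambda,K)$.*

*Proof.* The set $E$ is nonempty and closed. Since $\bar x$ is a solution, $E=L(\bar x,\lambda,K)\subset S(\lambda,K)$. Hence every open set $U\supset E$ satisfies (3.2), and Steps 1 and 2 apply unchanged. □

We finish with unconstrained problems under uniform perturbations of the objective. For $Z=R^m$ and $C=R^m_+$, the result is due to Xiang and Zhou [15].

**Corollary 4.2.** *Let $X$ be compact, let $\varphi:X\to Z$ be continuous, and let $\bar x$ be a solution of $\min_{\preceq_C}\varphi$ on $X$. For each open set $U\supset\varphi^{-1}(\varphi(\bar x))$ there is $\eta>0$ such that $\min_{\preceq_C}\psi$ on $X$ has a solution in $U$ whenever $\psi:X\to Z$ is continuous and $\sup_{x\in X}\|\psi(x)-\varphi(x)\|<\eta$.*

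*Proof.* Let $\Lambda$ be the space of continuous mappings $X\to Z$ with the uniform distance. The mapping $f(x,\psi)=\psi(x)$ is continuous. Apply Corollary 4.1 with $\lambda=\varphi$, $Y=K=\{0\}$, $g=0$ and $D=X$. □
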